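\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,dsfont}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\one{\mathds{1}}
\def\diag{\mathrm{diag}}
\def\cent{\mathrm{cent}}
\def\KF{\mathrm{KF}}
\def\mE{\mathcal{E}}
\def\mL{\mathcal{L}}
\def\mN{\mathcal{N}}
\def\mV{\mathcal{V}}
\def\mX{\mathcal{X}}
\def\w{\bm{w}}
\def\s{\hat{\bm{s}}}
\def\bpsi{\bm{\psi}}
\def\bphi{\bm{\phi}}

\title{On the Adaptation Limits of Consensus and Diffusion Networks: Tracking Error and the Range of a Random Walk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Chen and Sayed showed that, as the step-size tends to zero, suitable combination weights give every strongly connected network the mean-square error of a centralized solution. A network that follows a drifting parameter cannot let its step-size tend to zero. This work determines what is then achievable, over all time-invariant left-stochastic combination matrices and all step-sizes in $[0,1]$, on every strongly connected directed graph. The benchmark is a scalar Gaussian random walk with increment variance $q$, observed in independent noise. The smallest worst-agent error of consensus, and of combine-then-adapt diffusion, equals $\min_T\{qT+1/(TR(T))\}$ up to factors polylogarithmic in the network size and the noise-to-drift ratio. Here $R(T)$ is the Fisher information of the \emph{distinct} agents that the best Markov chain on the graph visits in $T$ steps. Adapt-then-combine diffusion attains the same upper bound, and its lower bound loses a neighborhood factor. For the first two strategies we also locate, up to logarithms and factors depending on $\epsilon$, the drift rate at which all agents can come within $1+\epsilon$ of the centralized Kalman filter. Some Markov chain must be able to reach, in one time constant of that filter, each member of a set of agents holding a fraction $1-\Theta(\epsilon)$ of the information. The construction also follows the centralized stochastic-gradient recursion for smooth non-quadratic costs with a common minimizer and a strongly convex aggregate. It uses heavy-tailed self-weights. With equal noise levels, it lets a ring of $N$ agents match the centralized solution at time constants of order $N$, whereas Hastings' rule and all other balanced policies need order $N^2$, both up to logarithms.
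\end{abstract}

\section{INTRODUCTION}

In \cite{CS1,CS2}, Chen and Sayed analyzed consensus and diffusion strategies with constant step-sizes and left-stochastic combination matrices. They found that, to first order in the step-size, all agents have the mean-square error (MSE) of a centralized recursion, and that the graph enters this error only through the Perron vector of the combination matrix. Since Hastings' rule produces any positive Perron vector, they concluded that every connected topology can be tuned to match a fusion center \cite[Sec.~VI-A]{CS2}.

That conclusion holds for a fixed network as the step-size vanishes. The reason for using constant step-sizes, however, is to track drift, and the drift dictates how quickly the network must forget. Three questions therefore remain: (i) at a given drift rate, what is the smallest error that any choice of weights and step-sizes attains on a given graph? (ii) up to what drift rate can that graph match the centralized solution? and (iii) which weights should be used? For left-stochastic matrices the design problem has no convex or self-adjoint structure to rely on.

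We answer these questions, up to logarithmic factors, for the random-walk tracking benchmark stated in Assumption~\ref{A:bench}. Suppose a memoryless token moves along the links for $T$ steps, and add up the Fisher information of the different agents it meets. Let $R(T)$ be the largest amount that some transition rule secures, with probability one half, from every starting point. Theorems~\ref{T:conv} and~\ref{T:ach} show that the optimal error is
\begin{align}
\min_{T}\Big\{qT+\frac{1}{T\,R(T)}\Big\}
\label{E:law}
\end{align}
up to such factors, where $q$ is the drift variance. Thus a network with memory $T$ can pool the data of as many agents as one token can visit in time $T$, and essentially no more. This is so even though all links are active in parallel, and even if many more agents lie within $T$ hops. The statement is two-sided for consensus and combine-then-adapt (CTA) diffusion. For adapt-then-combine (ATC) diffusion it is two-sided when neighborhoods are bounded and noise levels are comparable.

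Theorems~\ref{T:gen} and~\ref{T:thr} address question (ii), where the loss is only a factor $1+\epsilon$. The threshold is a minimal hitting time. Its necessity is proved for consensus and CTA on the benchmark. Its sufficiency is proved for all three strategies, through a comparison with the centralized recursion that also holds for non-quadratic costs.

The answer to question (iii) is to start from a chain that explores well and to slow each agent down by an independent heavy-tailed factor. On a ring with equal noise levels, this reduces the time constant needed for centralized performance from about $N^2$ to about $N$. Up to logarithms, no graph of bounded degree does better, expanders included.

\noindent{\bf Notation}. Random iterates and data are in boldface, and $\one$ is the all-ones vector. For a random vector, $\|\bm{x}\|_{\E}=(\E\|\bm{x}\|^2)^{1/2}$. For a Markov chain $X_0,X_1,\ldots$, the symbols $\Pr_k$ and $\E_k$ refer to $X_0=k$, the hitting time of $l$ is $\tau_l=\min\{t\ge0:X_t=l\}$, and the \emph{range} is $\mX_T=\{X_0,\ldots,X_{T-1}\}$. The letters $c$ and $C$ denote positive universal constants that may change from line to line. The constants in $O(\cdot)$ and $\Theta(\cdot)$ are also universal.

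\section{Family of Distributed Strategies}

\subsection{Consensus and Diffusion}

The set of agents is $\mV=\{1,\ldots,N\}$, with $N\ge2$. Agent $k$ receives from a neighborhood $\mN_k$ that contains $k$. A matrix $A=[a_{lk}]$ is a \emph{combination policy} if it is nonnegative, its columns sum to one, and $a_{lk}=0$ for $l\notin\mN_k$. We work with $P=A^T$ and call it a \emph{chain on the graph}; it moves from an agent to one that the agent listens to. With update vectors $\s_{k,i}(\cdot)$ and step-sizes $\mu_k$, the three strategies are
\begin{align}
\text{consensus:}\quad&\w_{k,i}=\sum_l a_{lk}\w_{l,i-1}-\mu_k\s_{k,i}(\w_{k,i-1}),\label{E:cons}\\
\text{CTA:}\quad&\bphi_{k,i-1}=\sum_l a_{lk}\w_{l,i-1},\qquad \w_{k,i}=\bphi_{k,i-1}-\mu_k\s_{k,i}(\bphi_{k,i-1}),\\
\text{ATC:}\quad&\bpsi_{k,i}=\w_{k,i-1}-\mu_k\s_{k,i}(\w_{k,i-1}),\qquad \w_{k,i}=\sum_l a_{lk}\bpsi_{l,i}.\label{E:atc}
\end{align}
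A \emph{design} is a combination policy together with step-sizes $\mu_k\in[0,1]$. A policy is \emph{balanced} if $\theta_kP(k,l)=\theta_lP(l,k)$ for some probability vector $\theta$. Symmetric policies and Hastings' rule are balanced.

\subsection{Review of the First-Order Theory}

Let $A$ be primitive with Perron vector $\theta$, and write $\theta_k\mu_k=\mu p_k$ with $\sum_kp_k=1$. Under the regularity conditions of \cite{CS2}, the steady-state MSE of every agent differs by $o(\mu)$ from that of
\begin{align}
\w_{\cent,i}=\w_{\cent,i-1}-\mu\sum_kp_k\s_{k,i}(\w_{\cent,i-1}).
\label{E:cent}
\end{align}
All designs with the same $(\mu,p)$ are equivalent in that theory. The remainder depends on $A$ and $N$, and it decides how small $\mu$ must be.

\subsection{Relation to Prior Work}

Tracking performance for a \emph{given} policy is studied in \cite{ZTS,SRJ,VRS}, and Hastings' rule was introduced into this setting in \cite{ZS}. For doubly-stochastic matrices, the effect of the topology is bounded through the spectral gap in \cite{Kol} and refined in \cite{TKS}. Reference \cite{VMD} expands the stationary bias and variance for symmetric matrices.

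Two works are closest to this one. Vogels, Hendrikx and Jaggi \cite{VHJ} attach to a given gossip matrix an \emph{effective number of neighbors} that depends on the step-size. Our $R(T)$ identifies how large such a number can be made when both the policy and the step-sizes are free. Jadbabaie and Olshevsky \cite{JO} express the disagreement of noisy consensus through hitting times when the chain is reversible. Without reversibility, hitting times do not control the disagreement. For example, a rotation of the ring has hitting times below $N$ and averages nothing. We show that one half of the relation survives for all chains up to a logarithm, and that the other half can be restored by changing self-weights and step-sizes.

The best \emph{symmetric} weights for noisy averaging solve a convex program \cite{XBK}. For the mixing of reversible chains, the gain from relaxing the stationary law is studied in \cite{OZ}. Mean hitting times are minimized over non-reversible chains in \cite{Kir,BM}, without a link to estimation error.

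Two ideas in our proofs come from elsewhere. The lower bound uses a martingale decomposition of an additive functional, in the spirit of \cite{MW}. The heavy-tailed holding times are those of Bouchaud's trap model \cite{Bou}, in which the deepest trap met accounts for a sizable share of the elapsed time.

\section{MODELING ASSUMPTIONS}

Throughout, the directed graph defined by $\{\mN_k\}$ is strongly connected, and all recursions start from a common deterministic value. We use two data models.

\begin{assumption}[Tracking benchmark]\label{A:bench}
The parameter is scalar, and
\begin{align}
\w^o_i=\w^o_{i-1}+\bm{z}_i,\qquad \bm{y}_{k,i}=\w^o_{i-1}+\bm{v}_{k,i},\qquad \s_{k,i}(w)=w-\bm{y}_{k,i}.
\end{align}
The value $w_0^o$ is deterministic. All $\bm{z}_i$ and $\bm{v}_{k,i}$ are independent zero-mean Gaussian variables, with variances $q>0$ and $\sigma_k^2>0$.
\end{assumption}

For this model we write
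\begin{align}
f_k=\sigma_k^{-2},\qquad f(S)=\sum_{k\in S}f_k,\qquad \mL=\ln\Big(N\big(2+\max_k\sigma_k^2/q\big)\Big),\qquad
\mE=\max_k\limsup_{i\to\infty}\E|\w_{k,i}-\w^o_i|^2 .
\end{align}
The best estimator that sees all the data is the Kalman filter. Its time constant and steady-state error are
\begin{align}
T_c=\frac{1}{\sqrt{q\,f(\mV)}},\qquad \mE_{\KF}=\frac q2\Big(1+\sqrt{1+4T_c^2}\Big)\in[\,qT_c,\;q(T_c+1)\,].
\label{E:KF}
\end{align}

\begin{assumption}[General updates with a common root]\label{A:gen}
A probability vector $p$ is given. The square-integrable process $\w^o_i\in\mathbb{R}^M$ and the random maps $\s_{k,i}$ are adapted to a filtration $\mathcal{F}_i$. For some $\nu\in(0,1]$ and all $\mathcal{F}_{i-1}$-measurable $\bm{x},\bm{x}'$,
\begin{align}
\E\big[\|\s_{k,i}(\bm{x})-\s_{k,i}(\bm{x}')\|^2\,\big|\,\mathcal{F}_{i-1}\big]&\le\|\bm{x}-\bm{x}'\|^2,\label{E:lip}\\
(\bm{x}-\bm{x}')^T\sum_kp_k\,\E\big[\s_{k,i}(\bm{x})-\s_{k,i}(\bm{x}')\,\big|\,\mathcal{F}_{i-1}\big]&\ge\nu\|\bm{x}-\bm{x}'\|^2.\label{E:mon}
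\end{align}
The vectors $\s_{k,i}(\w^o_{i-1})$ are orthogonal in mean square for distinct pairs $(k,i)$, and $\E\|\s_{k,i}(\w^o_{i-1})\|^2\le\sigma_k^2$.
\end{assumption}

The unit Lipschitz constant in \eqref{E:lip} is a normalization. As in \cite{CS2}, only the aggregate update has to be strongly monotone. The motion of $\w^o_i$ is otherwise arbitrary, and it may be absent.

\begin{example}
The benchmark satisfies Assumption~\ref{A:gen} with $\nu=1$ for every $p$. After scaling, so do unbiased stochastic gradients of losses that are smooth in mean square, for some $\nu>0$. This requires that the costs share a minimizer, that their $p$-weighted sum is strongly convex, and that the samples are conditionally independent across agents, with bounded gradient variance at the minimizer. Distributed least-mean-squares estimation with bounded fourth moments is one such case.
\end{example}

\section{Performance Limits of Multi-Agent Tracking}

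\subsection{Main Results}

\begin{definition}[Exploration profile]
For a chain $P$ on the graph and an integer $T\ge1$, let
\begin{align}
R_P(T)&=\max\big\{r:\ \Pr_k\big(f(\mX_T)\ge r\big)\ge\tfrac12\ \text{ for every }k\big\},\\
\Phi_P(q)&=\min_{T\ge1}\Big\{qT+\frac1{T\,R_P(T)}\Big\}.
\end{align}
Put $R(T)=\max_PR_P(T)$ and $\Phi(q)=\min_P\Phi_P(q)$, so that $\Phi(q)$ is the expression \eqref{E:law}.
\end{definition}

The function $R_P$ is nondecreasing, and the extrema are attained because it takes finitely many values. Let $d=1$ for consensus and CTA, and let $d=\max_kf(\mN_k)/f_k$ for ATC. With equal noise levels, the latter is the largest neighborhood size.

\begin{theorem}[Lower bound for every design]\label{T:conv}
Under Assumption~\ref{A:bench}, each of the strategies \eqref{E:cons}--\eqref{E:atc} satisfies, for every design,
\begin{align}
\mE\ \ge\ \frac{c\,\Phi_{A^T}(q)}{\sqrt{d\,\mL}}\ \ge\ \frac{c\,\Phi(q)}{\sqrt{d\,\mL}} .
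\end{align}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{App:conv}. The weights that an agent gives to the data are an average over paths of the chain. A martingale argument shows that, if no agent amplifies noise much, then the weights carried by a \emph{single} path already have small norm. They must therefore be spread over agents with large total information.
\end{IEEEproof}

\begin{theorem}[Achievability]\label{T:ach}
Let Assumption~\ref{A:bench} hold and let $P$ be any chain on the graph. For each of the three strategies there is a design with
\begin{align}
\mE\ \le\ C\,\mL^{5/2}\,\Phi_P(q).
\end{align}
Its matrix $A^T$ is obtained from $P$ by scaling the off-diagonal entries of each row by a common factor and adjusting the diagonal.
\end{theorem}
\begin{IEEEproof}
The details are in Appendices~\ref{App:hold} and~\ref{App:ach}. There are three steps.
\begin{enumerate}
\item Step-sizes are chosen so that the network forgets in time $O(T)$, while the total weight given to any agent $l$ is $O(f_l/R_P(T))$.
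\item That weight could still fall on very few of the samples of agent $l$. We show that it is spread over many samples whenever typical paths spend a sizable part of their time at one agent.
\item Independent heavy-tailed holding times give paths this property at all time scales at once. They leave the total weights unchanged and lengthen the memory by a logarithmic factor.
\end{enumerate}
\end{IEEEproof}

The design in Theorem~\ref{T:ach} is stable, so a small perturbation makes it primitive with an arbitrarily small change in $\mE$. Together, the two theorems give
\begin{align}
\frac{c\,\Phi(q)}{\sqrt{d\,\mL}}\ \le\ \inf_{\text{designs}}\mE\ \le\ C\,\mL^{5/2}\,\Phi(q)
\end{align}
for every graph, every noise profile and every drift rate.

\subsection{Useful Special Cases}

In the next three examples, $\sigma_k^2\equiv\sigma^2\ge q$. An isolated agent then has error $\Theta(\sigma\sqrt q)$ at best.

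\begin{example}[Graphs with a Hamiltonian cycle]\label{X:ham}
On every graph, $R(T)\le\min\{T,N\}/\sigma^2$. Rotation along a Hamiltonian cycle gives equality, and then
\begin{align}
\Phi(q)=\Theta\big((q\sigma)^{2/3}+\sigma\sqrt{q/N}\big).
\label{E:best}
\end{align}
No graph on $N$ agents has a smaller $\Phi(q)$ than the directed ring.
\end{example}

\begin{example}[Paths, and rings with balanced policies]\label{X:ring}
Let $P$ be a balanced chain on a ring with $N\ge3$, started from $\theta$. Let $J_t\in\{0,\pm1\}$ be the signed step from $X_t$ to $X_{t+1}$, and put $b(x)=\E_xJ_0$. Following \cite{LZ},
\begin{align*}
2\sum_{t<j}J_t=\sum_{t<j}\big(J_t-b(X_t)\big)+\sum_{t<j}\big(J_t+b(X_{t+1})\big)+b(X_0)-b(X_j).
\end{align*}
The first sum has bounded martingale increments. By reversibility, so does the second in reversed time. Doob's inequality gives $\E|\mX_T|\le C\sqrt T$, so $R_P(T)\le C\min\{\sqrt T,N\}/\sigma^2$ and
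\begin{align}
\Phi_P(q)\ge c\big(q^{3/5}\sigma^{4/5}+\sigma\sqrt{q/N}\big).
\label{E:worst}
\end{align}
On a path every chain is balanced, so \eqref{E:worst} holds there for all policies.
\end{example}

\begin{example}[Undirected graphs]
Simple random walk on a connected graph traverses $m$ distinct edges in expected time $O(m^2)$, if that many exist \cite{BF}. Applied to a spanning tree, this gives $R(T)\ge c\min\{\sqrt T,N\}/\sigma^2$. Hence $\Phi(q)$ lies, up to constants, between \eqref{E:best} and the right-hand side of \eqref{E:worst} on every connected undirected graph. The ring and the path attain the two extremes, although they differ by one link.
\end{example}

\section{Matching the Centralized Solution}

For a nonempty set $S$ of agents, define the minimal hitting time
\begin{align}
H(S)=\inf_P\ \max_{k\in\mV,\ l\in S}\ \E_k\tau_l\ \ge 1,
\end{align}
where $P$ ranges over chains on the graph. Hitting times are continuous in $P$ wherever they are all finite, so the infimum may be restricted to irreducible chains.

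\begin{theorem}[Following the centralized recursion]\label{T:gen}
Let $p$ be a probability vector with support $S$, and put $\Gamma=C_1H(S)\ln^6(NH(S))$ for a sufficiently large universal constant $C_1$. There is a primitive policy $A$, depending only on the graph and on $p$, with the following property. Let $\theta$ be its Perron vector, let Assumption~\ref{A:gen} hold, and take
\begin{align}
\mu_k=\mu p_k/\theta_k,\qquad 0<\mu\le\frac{\nu}{6\Gamma}.
\end{align}
Put $\bar\sigma^2=\max_kp_k\sigma_k^2$, and suppose that $e_{\cent}=\sup_i\|\w_{\cent,i}-\w_i^o\|_{\E}$ is finite, where \eqref{E:cent} runs on the same data. Then each of the three strategies satisfies
\begin{align}
\max_k\,\sup_i\|\w_{k,i}-\w_{\cent,i}\|_{\E}\ \le\ \frac6\nu\Big(\sqrt{\mu\Gamma}\cdot\bar\sigma\sqrt\mu+\mu\Gamma\cdot e_{\cent}\Big).
\label{E:gap}
\end{align}
The bound remains true when $\sup_i$ is replaced by $\limsup_i$ both in \eqref{E:gap} and in $e_{\cent}$.
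\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{App:gen}.
\end{IEEEproof}

When $p_k\propto\sigma_k^{-2}$ on $S$, we have $\bar\sigma^2=\sum_kp_k^2\sigma_k^2$, so $\bar\sigma\sqrt\mu$ is the scale of the centralized fluctuations. For fixed $\nu$, the gap \eqref{E:gap} is small on this scale and relative to $e_{\cent}$ as soon as $\mu\Gamma$ is small. The next result shows that a hitting-time condition is also necessary. Let
\begin{align}
H_\delta=\min\{H(S):\ f(S)\ge(1-\delta)f(\mV)\},\qquad 0\le\delta<1 .
\end{align}
Agents that together hold little information may be left out of $S$, since they only need to listen.

\begin{theorem}[Threshold for centralized performance]\label{T:thr}
There is a universal constant $C_2\ge1$ such that the following hold under Assumption~\ref{A:bench}, for $T_c\ge1$ and $0<\epsilon\le1/(2C_2)$.
\begin{enumerate}
\item[(a)] If $T_c\ge C\epsilon^{-2}H_{\epsilon/4}\ln^6(NH_{\epsilon/4})$, then each of the three strategies has a design with $\mE\le(1+\epsilon)\mE_{\KF}$.
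\item[(b)] If consensus or CTA has a design with $\mE\le(1+\epsilon)\mE_{\KF}$, then $T_c\ln(2T_c)\ge c\,\epsilon\,H_{C_2\epsilon}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{App:thr}.
\end{IEEEproof}

\section{Benefits of Unbalanced Policies}

We now return to the topology invariance found in \cite{CS2}. Take the benchmark with equal noise levels and $T_c=\sigma/\sqrt{Nq}\ge1$, and fix $\epsilon$.

\subsection{The Best Threshold on Any Topology}

By Theorem~\ref{T:conv} and Example~\ref{X:ham}, the inequality $\mE\le2\mE_{\KF}$ requires $T_c\ge cN/(d\mL)^{3/2}$ on every graph. A graph with a Hamiltonian cycle has $H(\mV)\le N-1$, so $T_c\ge C\epsilon^{-2}N\ln^6N$ suffices there. On an undirected graph of diameter $\Delta$, simple random walk on a breadth-first tree gives $H(\mV)\le4N\Delta$. Undirected graphs of polylogarithmic diameter therefore also have a nearly linear threshold, however small their spectral gap.

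\subsection{The Ring}

By Theorem~\ref{T:conv} and Example~\ref{X:ring}, a balanced policy on the ring attains $\mE\le2\mE_{\KF}$ only if $T_c\ge cN^2/\mL^{5/2}$. This holds for all three strategies and all step-sizes in $[0,1]$. Hastings' rule, which is optimal to first order, thus needs a time constant about $N$ times longer than necessary.

The better design is simple. Every agent listens to one side only. Agent $k$ gives that neighbor a weight of order $1/\xi_k$ and divides its step-size by a factor of the same order. The $\xi_k$ are independent, with $\Pr(\xi_k\ge x)=1/x$ up to a cutoff. Most agents relay quickly, and about one in $x$ averages what passes through it over $x$ or more iterations. In Theorem~\ref{T:gen}, one designated agent is slowed further, so that it holds most of the Perron weight.

\section{Conclusion}

On the tracking benchmark, the best performance of consensus and CTA diffusion is determined, up to logarithms, by how quickly a memoryless token can find new information on the graph. Topology ceases to matter when the token can reach almost all of that information within one time constant. Several questions remain open. The logarithmic factors are probably not sharp. We give no efficient method for finding the best exploring chain on a general graph. The bounds for ATC separate on dense graphs. Costs with different minimizers, and strategies that use several combination matrices per iteration, are not covered.

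\appendices

\section{Proof of Theorem \ref{T:conv}}\label{App:conv}

\subsection{Impulse responses}

Let $U=\diag\{\mu_k\}$. Under Assumption~\ref{A:bench}, each strategy has the form $\w_i=B\w_{i-1}+D\bm{y}_i$. For consensus, CTA and ATC, respectively,
\begin{align}
(B,D)=(P-U,\ U),\qquad((I-U)P,\ U),\qquad(P(I-U),\ PU).
\end{align}
Since $B\one+D\one=\one$, the error $\bm{x}_i=\w_i-\w_i^o\one$ obeys $\bm{x}_i=B\bm{x}_{i-1}+D\bm{v}_i-\bm{z}_i\one$. Put $K_t=B^tD$, $r_t=B^t\one$ and $\|u\|_\sigma^2=\sum_l\sigma_l^2u_l^2$. By independence,
\begin{align}
\limsup_i\E|\bm{x}_{k,i}|^2\ \ge\ q\sum_{t\ge0}r_t(k)^2+\sum_{t\ge0}\|K_t(k,\cdot)\|_\sigma^2,
\label{E:mse}
\end{align}
with equality when $B$ is stable. In particular $\mE\ge q$. We may assume that $\mE$ is finite.

\subsection{Passing to nonnegative matrices}

The consensus matrix $B$ can have negative entries. We therefore use
\begin{align*}
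\bar B=(I+B)/2,\qquad\bar D=D/2,\qquad\bar P=(I+P)/2,\qquad\bar K_t=\bar B^t\bar D,\qquad\bar r_t=\bar B^t\one .
\end{align*}
Then $0\le\bar B\le\bar P$ entrywise and $\bar B\one+\bar D\one=\one$. We have $\bar B^t=\sum_s\binom ts2^{-t}B^s$, and these coefficients sum to one over $s$ and to two over $t$. Jensen's inequality and \eqref{E:mse} give, for every $k$,
\begin{align}
\sum_t\bar r_t(k)^2\le2\mE/q,\qquad\sum_t\|\bar K_t(k,\cdot)\|_\sigma^2\le\mE .
\label{E:lazy}
\end{align}
Let $n=\lceil128\mE/q\rceil\le129\mE/q$ and $h=\sum_{j=1}^n1/j$. Since $\bar r_t(k)$ is nonincreasing in $t$, we get $\bar r_n(k)\le1/8$.

\subsection{The weights carried by one path}

Run the chain $\bar P$ from $k$. Define
\begin{align}
W_t=\prod_{s<t}\frac{\bar B(X_s,X_{s+1})}{\bar P(X_s,X_{s+1})}\in[0,1],\qquad Y_t=W_t\,\bar D(X_t,\cdot),\qquad L=\sum_{t<n}Y_t .
\end{align}
For $s\le t$, put
\begin{align}
Y_{t|s}=\E[Y_t\,|\,X_0,\ldots,X_s]=W_s\bar K_{t-s}(X_s,\cdot).
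\end{align}
The rows of $\sum_t\bar K_t$ sum to at most one, so
\begin{align}
\sum_{t\ge s}\|Y_{t|s}\|_1\le1 .
\label{E:tail}
\end{align}
We have $\E\|L\|_1=1-\bar r_n(k)$. Expanding the square and using \eqref{E:tail} gives
\begin{align}
\E\|L\|_1\ge7/8,\qquad \E\|L\|_1^2\le2\,\E\sum_{s<n}\|Y_s\|_1\sum_{t\ge s}\|Y_{t|s}\|_1\le2 .
\label{E:L1}
\end{align}

We claim that
\begin{align}
\E\|L\|_\sigma^2\le h\,n\,\mE .
\label{E:L2}
\end{align}
Let $\delta_{s,t}=Y_{t|s}-Y_{t|s-1}$, with $Y_{t|-1}=0$. Then $L=\sum_s\sum_{t=s}^{n-1}\delta_{s,t}$, and terms with different $s$ are orthogonal. The Cauchy--Schwarz inequality with weights $t-s+1$ yields
\begin{align*}
\E\|L\|_\sigma^2=\sum_{s<n}\E\Big\|\sum_{t=s}^{n-1}\delta_{s,t}\Big\|_\sigma^2
\le h\sum_{s\le t<n}(t-s+1)\,\E\|\delta_{s,t}\|_\sigma^2
=h\sum_{j\le t<n}\E\|Y_{t|j}\|_\sigma^2 .
\end{align*}
The last step uses $\E\|Y_{t|j}\|_\sigma^2=\sum_{s\le j}\E\|\delta_{s,t}\|_\sigma^2$. For each $j$, the sum over $t$ is at most $\mE$, by \eqref{E:lazy} applied at the agent $X_j$. This proves \eqref{E:L2}.

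\subsection{From the weights to the range}

The vector $L$ is supported on $\mX_n$ for consensus and CTA, and on $\bigcup_{x\in\mX_n}\mN_x$ for ATC. In all cases $\|L\|_1^2\le d\,f(\mX_n)\|L\|_\sigma^2$. Let $r=1/(64\,d\,h\,n\,\mE)$, and split $\E\|L\|_1$ according to whether $f(\mX_n)<r$. From \eqref{E:L1} and \eqref{E:L2},
\begin{align*}
\tfrac78\le\tfrac18+\sqrt{2\,\Pr_k(f(\mX_n)\ge r)} .
\end{align*}
So this probability is at least $9/32$ for every $k$. The same is true for $P$, since $\bar P$ follows a path of $P$ with pauses. As $(23/32)^3<1/2$, three consecutive blocks give $R_P(3n)\ge r$. The choice $T=3n\lceil\sqrt{dh}\,\rceil$ now shows that $\Phi_P(q)\le C\sqrt{dh}\,\mE$.

If $\mE\ge\Phi_P(q)$ there is nothing to prove. Otherwise, the choice $T=1$ shows that $\mE\le q+\max_k\sigma_k^2$, so $h\le C\mL$. The theorem follows.

\section{Random Holding Times}\label{App:hold}

Both constructions rest on the following lemma.

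\begin{lemma}[Spreading the impulse response]\label{L:hold}
Let $P^0$ be a substochastic matrix on at most $N$ states, let $a_y\in[0,1]$, and put $B^0=(I-\diag\{a_y\})P^0$. Suppose that $\sum_t(B^0)^t\one\le T\one$ for a real number $T\ge1$. Set
\begin{align*}
\Pi=(I-B^0)^{-1}\diag\{a_y\},\qquad b_y=1+Ta_y,\qquad\Lambda=\lceil\ln(NT)\rceil+2,
\end{align*}
and fix any nonnegative vector $\pi$. There are numbers $\eta_y\in(0,1-e^{-1}]$ such that
\begin{align*}
B=I-\diag\{\eta_y\}(I-B^0)\qquad\text{and}\qquad K_t=B^t\diag\{\eta_ya_y\}
\end{align*}
satisfy $\sum_tK_t=\Pi$ and, for every $k$ and all weights $\omega_l\ge0$,
\begin{align}
\sum_t(B^t\one)(k)&\le7T\Lambda,\label{E:h1}\\
\sum_{t,l}\omega_lK_t(k,l)^2&\le\frac{C\Lambda^4}{T}\,\max_l\,\omega_l\Pi(k,l),\label{E:h2}\\
\sum_y\pi_y/\eta_y&\le4\Lambda\sum_y\pi_yb_y.\label{E:h3}
\end{align}
\end{lemma}

The identity $\sum_tK_t=\Pi$ holds for all $\eta_y\in(0,1]$. We prove the three bounds in steps A through D.

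\subsection{An inequality for occupation times}

Consider a token that starts at $k$. At each step, from state $y$, it moves according to $B(y,\cdot)$, or is \emph{marked} and stopped with probability $\eta_ya_y$, or disappears with the remaining probability. Then $K_t(k,l)$ is the probability of the event $F_{t,l}$ that its last position is $X_t=l$ and that it is marked there.

Let $O_y$ be the number of time indices at which the token is at $y$. Then $O_y^2$ is at most twice the number of pairs $i\le j$ with $X_i=X_j=y$. Using $B^{j-i}(y,y)\le1$,
\begin{align*}
\E_k\Big[\sum_yO_y^2;\,F_{t,l}\Big]
&\le2\sum_{i\le j\le t}\sum_yB^i(k,y)\,B^{j-i}(y,y)\,K_{t-j}(y,l)\\
&\le2\sum_{i+u\le t}K_{i+u}(k,l)\ \le\ 2(t+1)\Pi(k,l).
\end{align*}
Define
\begin{align}
\varrho=\frac{\sum_yO_y}{\sum_yO_y^2}\le1 .
\end{align}
On $F_{t,l}$ its numerator is $t+1$. By the Cauchy--Schwarz inequality,
\begin{align*}
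K_t(k,l)^2\le\E_k\Big[\sum_yO_y^2;F_{t,l}\Big]\,\E_k\Big[\Big(\sum_yO_y^2\Big)^{-1};F_{t,l}\Big]\le2\,\Pi(k,l)\,\E_k[\varrho;F_{t,l}].
\end{align*}
Hence \eqref{E:h2} follows once we show that, for every $k$,
\begin{align}
\E_k[\varrho;\ \text{marked}]\le C\Lambda^4/T .
\label{E:goal}
\end{align}

\subsection{Choice of the holding times}

The \emph{base token} is the one with all $\eta_y=1$. Attach independent unit exponential variables $\chi_1,\chi_2,\ldots$ to its successive visits. Let $n_0$ be the number of visits, let $\ell_y$ be the sum of $b_y\chi_j$ over the visits to $y$, and put $s=\sum_y\ell_y$. Then
\begin{align}
\E_ks\le T+T\sum_l\Pi(k,l)\le2T,\qquad\Pr_k(\text{marked},\ s\le x)\le x/T .
\label{E:s}
\end{align}
The second bound holds because $s$ is the lifetime of a continuous-time chain that is marked at rate $a_y/b_y\le1/T$ while at $y$.

Let $\gamma_y=\E_y\ell_y\in[1,2T]$. With independent uniform variables $\zeta_y$ on $(0,1)$, set
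\begin{align}
\xi_y=\min\{1/\zeta_y,\ 2T/\gamma_y\},\qquad\eta_y=1-\exp\big(-1/(\xi_yb_y)\big).
\end{align}
Then $\xi_y\ge1$ and $\E\xi_y\le1+\ln(2T)\le\Lambda$. Given $\xi$, the variable $\lceil\xi_yb_y\chi_j\rceil$ is geometric with parameter $\eta_y$. We may therefore obtain the token of step A by letting the $j$th visit of the base token last that many steps. With $m_y=\xi_y\ell_y$, we have $O_y\ge m_y$ and
\begin{align}
\varrho\le\frac{n_0+\sum_ym_y}{\sum_ym_y^2}.
\label{E:rho}
\end{align}

\subsection{Four events of high probability}

In this step, probabilities refer jointly to the base token started at $k$, the $\chi_j$ and the $\xi_y$. We use the Chernoff bound in the following form: if $\Sigma$ is a sum of independent $[0,1]$-valued variables, then $\Pr(\Sigma\ge x)\le\exp((e-1)\E\Sigma-x)$. Put $u=s/(12\Lambda)$.

\emph{1) The event $n_0\le2s+2\Lambda$.} Since $\E e^{1/2-\chi_1}<1$, the sequence $\exp\sum_{j\le n}(1/2-\chi_j)$ is a supermartingale. It stays below $e^\Lambda$ except with probability $e^{-\Lambda}$. As $s\ge\sum_{j\le n_0}\chi_j$, the event fails with probability at most $e^{-\Lambda}$.

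\emph{2) The event $Z\le12\Lambda T$,} where $Z$ is the sum of $\gamma_y$ over the distinct states visited. From any start $x$, the strong Markov property gives $\E_xZ=\E_xs\le2T$, so $\Pr_x(Z>4T)\le1/2$. Each term of $Z$ is at most $2T$. Restarting when the running sum first exceeds $6(j-1)T$ shows that $\Pr_k(Z>6jT)\le2^{-j}$. The event fails with probability at most $2^{-2\Lambda}\le e^{-\Lambda}$.

\emph{3) The event $\max_ym_y\ge u$.} Condition on the base token and the $\chi_j$, and suppose that event 2 holds. The visited states with $2T\ell_y/\gamma_y<u$ contribute at most $uZ/(2T)\le s/2$ to $s$. For each of the other visited states, $m_y\ge u$ holds independently with probability $\min\{1,\ell_y/u\}$. The conditional probability of failure is thus at most $e^{-s/(2u)}=e^{-6\Lambda}$.

\emph{4) The event $\sum_y\min\{1,m_y/u\}\le24\Lambda^2$.} Given the base token and the $\chi_j$, the terms are independent, and their sum has mean at most $\Lambda s/u=12\Lambda^2$. The event fails with probability at most $e^{-3\Lambda^2}$.

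Call the outcome \emph{bad} if one of the four events fails. This has probability at most $4e^{-\Lambda}$. If the outcome is not bad, then separating the terms with $m_y\ge u$ from the others gives
\begin{align*}
\frac{\sum_ym_y}{\sum_ym_y^2}\le\frac1u+\frac{24\Lambda^2}{u}\le\frac{300\Lambda^3}{s}.
\end{align*}
If also $s\ge\Lambda$, then $n_0/\sum_ym_y^2\le4s/u^2=576\Lambda^2/s$. If $s<\Lambda$ we simply use $\varrho\le1$. By \eqref{E:rho}, outside the bad event,
\begin{align}
\varrho\le\min\{1,\ C\Lambda^3/s\}.
\label{E:rho2}
\end{align}
The right-hand side does not depend on $\xi$. By \eqref{E:s},
\begin{align}
\E_k\big[\min\{1,C\Lambda^3/s\};\ \text{marked}\big]\le\int_0^1\min\Big\{1,\frac{C\Lambda^3}{xT}\Big\}\,dx\le\frac{C\Lambda^4}{T}.
\label{E:rho3}
\end{align}

\subsection{Fixing one realization}

Note that $NTe^{-\Lambda}\le e^{-2}$. By Markov's inequality and a union bound, except on a set of $\xi$ of probability $e^{-2}$, we have $\Pr_k(\text{bad}\,|\,\xi)\le4/T$ for all $k$. For such $\xi$, \eqref{E:rho2} and \eqref{E:rho3} give \eqref{E:goal}.

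The left-hand side of \eqref{E:h1} is the mean lifetime of the token, which is at most $T+\sum_y\xi_y\E_k\ell_y$. Each term of this sum is at most $\xi_y\gamma_y\le2T$, and the sum has mean at most $2T\Lambda$. By the Chernoff bound it exceeds $6T\Lambda$ with probability at most $e^{-\Lambda}$. Hence \eqref{E:h1} holds for all $k$ except with probability $e^{-2}$.

Finally, $1/\eta_y\le1+\xi_yb_y\le2\xi_yb_y$, so \eqref{E:h3} fails with probability at most $1/2$. Since $2e^{-2}+1/2<1$, some realization has all three properties. This proves the lemma.

\section{Proof of Theorem \ref{T:ach}}\label{App:ach}

\subsection{Choosing the total weights}

Let $T$ attain the minimum in $\Phi_P(q)$. Comparison with $T=1$ shows that $T\le1+\max_k\sigma_k^2/q$. Put
\begin{align}
R=R_P(T),\qquad g_l=\min\{1,f_l/R\},\qquad G_l=\sum_{t<T}P^t(l,l),\qquad a_l=g_l/G_l\le1,
\end{align}
and $B^0=(I-\diag\{a_l\})P$. We claim that
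\begin{align}
(B^0)^{2T}\one\le\tfrac{63}{64}\one .
\label{E:forget}
\end{align}

Run $P$ from $k$. List the agents of $\mX_T$ in the order of their first visits, and stop as soon as their $g$-values total at least one. The total never exceeds two, and it reaches one with probability at least $1/2$. Whether $l$ is listed is known at time $\tau_l$. The number $n_l$ of visits to $l$ during $[\tau_l,\tau_l+T)$ has conditional mean $G_l$ and conditional second moment at most $2G_l^2$. By the Paley--Zygmund inequality, $n_l\ge G_l/2$ with conditional probability at least $1/8$.

Let $Q$ be the sum of $g_l$ over the listed agents with $n_l\ge G_l/2$. Then $Q\le2$, $\E Q\ge1/16$ and $\sum_{t<2T}a_{X_t}\ge Q/2$. Therefore
\begin{align*}
\big((B^0)^{2T}\one\big)(k)=\E_k\prod_{t<2T}(1-a_{X_t})\le\E e^{-Q/2}\le1-\E Q/4,
\end{align*}
which proves \eqref{E:forget}. From any start, the expected number of visits to $l$ in $2T$ steps is at most $2G_l$. Summing over blocks of length $2T$ gives
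\begin{align}
\sum_t(B^0)^t\one\le128\,T\,\one,\qquad\Pi(k,l)\le128\,G_la_l\le128f_l/R .
\end{align}

\subsection{The design}

Apply Lemma~\ref{L:hold} with $P^0=P$, with $T'=128\,T\mL^{3/2}$ in place of $T$, and with $\omega_l=\sigma_l^2$. Here $\Lambda\le C\mL$. Take $\mu_l=\eta_la_l<1$, so that $B\one+U\one=\one$. Use $A^T=B+U$ for consensus and $A^T=(I-U)^{-1}B$ for CTA. Both matrices are chains on the graph of the stated form, and both give the recursion $\w_i=B\w_{i-1}+U\bm{y}_i$. The matrix $B$ is stable by \eqref{E:h1}, and $0\le r_t\le\one$. Thus \eqref{E:mse}, \eqref{E:h1} and \eqref{E:h2} yield
\begin{align*}
\mE\le7qT'\Lambda+\frac{C\Lambda^4}{T'R}\le C\mL^{5/2}\Big(qT+\frac1{TR}\Big).
\end{align*}
For ATC, use the CTA design. The vector $\bpsi_i$ then obeys the same recursion, and each $\w_{k,i}$ is a convex combination of its entries, so the same bound holds.

\section{Proof of Theorem \ref{T:gen}}\label{App:gen}

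\subsection{The policy}

Choose an irreducible chain $P$ with $\E_k\tau_l\le H:=2H(S)$ for all $k\in\mV$ and $l\in S$. Let $\pi$ be its stationary law, fix $o\in S$, and let $P^0$ be the restriction of $P$ to $\mV\setminus\{o\}$. For an irreducible chain started at $l\ne o$, the expected number of visits to $l$ before $\tau_o$ equals $\pi_l(\E_l\tau_o+\E_o\tau_l)$ \cite[Ch.~2]{AF}. This number is at least one, and no other starting point gives a larger one. For $l\ne o$, set
\begin{align}
a_l=\frac{p_l}{4H\pi_l}.
\end{align}
It follows that $a_l\le1/2$ and $\Pi(k,l)\le p_l/2$.

Apply Lemma~\ref{L:hold} with $T=H$. By \eqref{E:h3}, $\sum_{y\ne o}\pi_y/\eta_y\le5\Lambda$. Put $\eta_o=\pi_o/(15\Lambda)$ and
\begin{align}
A^T=\tilde P=I-\diag\{\eta_y\}(I-P).
\end{align}
This chain is primitive. Its stationary law is $\theta_y=\pi_y/(\eta_y\Omega)$, where $\Omega\le20\Lambda$ is the normalizing constant, and $\theta_o\ge3/4$. From now on, probabilities refer to $\tilde P$.

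\subsection{The response before reaching $o$}

For an array $u=(u_t(l))$ with $t\ge0$ and $l\in S$, and for $j=1,2$, define
\begin{align*}
|u|_j=\Big(\sum_{t,l}p_l|u_t(l)|^j\Big)^{1/j}.
\end{align*}
These norms are unchanged by a delay in $t$. For $k\ne o$, let $\kappa^k_t(l)=\Pr_k(X_t=l,\ t<\tau_o)/\theta_l$, which vanishes for $l=o$.

The restriction of $\tilde P$ to $\mV\setminus\{o\}$ is $\tilde P_0=B+\diag\{\eta_ya_y\}P^0$. Hence
\begin{align}
\tilde P_0^t=B^t+\sum_{s<t}K_sP^0\tilde P_0^{t-1-s},
\label{E:renew}
\end{align}
and the rows of $\sum_sK_sP^0$ sum to at most $1/2$. Applying \eqref{E:renew} to $\one$ and using \eqref{E:h1} gives $\E_k\tau_o\le14H\Lambda$.

For $l\in S\setminus\{o\}$ we have $1/\theta_l=4H\Omega\,\eta_la_l/p_l$. Divide column $l$ of \eqref{E:renew} by $\theta_l$. The triangle inequality then gives
\begin{align*}
\max_k|\kappa^k|_j\le8H\Omega\,\max_k\big|\big(K_t(k,l)/p_l\big)_{t,l}\big|_j .
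\end{align*}
For $j=1$, the last norm is at most $1/2$. For $j=2$, its square is at most $C\Lambda^4/H$, by \eqref{E:h2} with $\omega_l=1/p_l$ on $S$ and zero elsewhere. Consequently, the arrays $\alpha^k_t(l)=\kappa_t^k(l)-\Pr_k(\tau_o>t)$ satisfy
\begin{align}
|\alpha^k|_1\le CH\Lambda,\qquad|\alpha^k|_2^2\le CH\Lambda^6 .
\end{align}

\subsection{The full response}

Let $\beta_t^k(l)=\tilde P^t(k,l)/\theta_l-1$. Its norms are finite because $\tilde P$ is primitive. Conditioning on $\tau_o$ gives, for $k\ne o$,
\begin{align*}
\beta_t^k=\alpha_t^k+\sum_{s\le t}\Pr_k(\tau_o=s)\,\beta^o_{t-s},\qquad\text{so}\qquad|\beta^k|_j\le|\alpha^k|_j+|\beta^o|_j .
\end{align*}
Stationarity gives $\sum_k\theta_k\beta^k=0$. Since $\theta_o\ge3/4$, we get $3|\beta^o|_j\le\max_k|\alpha^k|_j+|\beta^o|_j$. Thus $|\beta^k|_j\le\frac32\max_{x\ne o}|\alpha^x|_j$ for all $k$. For a suitable $C_1$ we have $\Gamma\ge1$ and
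\begin{align}
|\beta^k|_1\le\Gamma,\qquad|\beta^k|_2^2\le\Gamma\qquad\text{for all }k .
\label{E:beta}
\end{align}
The term $t=0$ shows that $\mu_k\le\mu(\Gamma+1)<1$, so the step-sizes are admissible.

\subsection{Comparison with the centralized recursion}

Write $\bpsi=\w$ for consensus and CTA, and let $\bpsi_{k,0}$ be the common initial value. All three strategies obey
\begin{align*}
\bpsi_{k,i}=\sum_l\tilde P(k,l)\bpsi_{l,i-1}-\mu_k\s_{k,i}(\bphi_{k,i-1}),
\end{align*}
where the evaluation point $\bphi_{k,i}$ and the iterate $\w_{k,i}$ are convex combinations of the $\bpsi_{l,i}$. The centroid $\w_{c,i}=\sum_k\theta_k\bpsi_{k,i}$ satisfies
\begin{align}
\w_{c,i}&=\w_{c,i-1}-\mu\sum_lp_l\s_{l,i}(\bphi_{l,i-1}),\label{E:c1}\\
\bpsi_{k,i}-\w_{c,i}&=-\mu\sum_{t<i}\sum_lp_l\,\beta_t^k(l)\,\s_{l,i-t}(\bphi_{l,i-t-1}).\label{E:c2}
\end{align}

Fix a finite time horizon. Let $x$ and $y$ be the maxima of $\|\bpsi_{k,i}-\w_{c,i}\|_{\E}$ and $\|\bpsi_{k,i}-\w_{\cent,i}\|_{\E}$, respectively, over all agents and over that horizon. In \eqref{E:c2}, split each update into its value at $\w^o_{i-t-1}$ and a remainder. The first parts are orthogonal, and $p_l^2\sigma_l^2\le p_l\bar\sigma^2$. By \eqref{E:lip}, each remainder has norm at most $y+e_{\cent}$. Then \eqref{E:beta} gives
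\begin{align}
x\le\mu\bar\sigma\sqrt\Gamma+\mu\Gamma(y+e_{\cent}).
\label{E:x}
\end{align}

Subtract \eqref{E:cent} from \eqref{E:c1}, and add and subtract $\s_{l,i}(\w_{c,i-1})$. By \eqref{E:lip} and \eqref{E:mon},
\begin{align*}
\|\w_{c,i}-\w_{\cent,i}\|_{\E}\le\sqrt{1-2\mu\nu+\mu^2}\;\|\w_{c,i-1}-\w_{\cent,i-1}\|_{\E}+\mu x .
\end{align*}
Since $\mu\le\nu$, the square root is at most $1-\mu\nu/2$. Hence $y\le x+2x/\nu\le3x/\nu$. Substituting \eqref{E:x} and using $3\mu\Gamma/\nu\le1/2$ proves \eqref{E:gap}, uniformly in the horizon.

The norms defining $x$ and $y$ are now known to be bounded in $i$. Since $|\beta^k|_1$ is finite, dominated convergence gives the same inequalities with $x$, $y$ and $e_{\cent}$ defined by $\limsup_i$. This proves the last assertion.

\section{Proof of Theorem \ref{T:thr}}\label{App:thr}

\subsection{Sufficiency}

Let $S$ attain $H_{\epsilon/4}$. Take $p_l=f_l/f(S)$ on $S$ and $\mu=\sqrt{qf(S)}$. Then $\bar\sigma^2=1/f(S)$ and $T_c\le1/\mu\le T_c/\sqrt{1-\epsilon/4}$. The steady-state error of \eqref{E:cent} is
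\begin{align*}
e_{\cent}^2=\frac{q+\mu^2\bar\sigma^2}{\mu(2-\mu)}=\frac{q/\mu}{1-\mu/2}\ \ge\ \mu\bar\sigma^2 .
\end{align*}
The hypothesis, with $C$ large, makes $\mu\Gamma/\epsilon^2$ as small a constant as we wish. Theorem~\ref{T:gen} with $\nu=1$ gives
\begin{align*}
\mE\le\big(1+12\sqrt{\mu\Gamma}\big)^2e_{\cent}^2\le(1+\epsilon)qT_c\le(1+\epsilon)\mE_{\KF}.
\end{align*}

\subsection{Necessity: the weights are nearly optimal}

We use the notation of Appendix~\ref{App:conv}. Let $p_l=f_l/f(\mV)$, so that $\sigma_l^2=qT_c^2/p_l$. Here $\mE\le4qT_c$, so $n\le CT_c$ and $h\le C\ln(2T_c)$.

Fix $k$ and drop it from the notation. The entries of $K_t(k,\cdot)$ sum to $r_t-r_{t+1}$. With $K_t^\perp(l)=K_t(k,l)-(r_t-r_{t+1})p_l$, inequality \eqref{E:mse} becomes
\begin{align*}
\frac{\mE}{q}\ge\sum_t\big[r_t^2+T_c^2(r_t-r_{t+1})^2\big]+T_c^2\sum_{t,l}\frac{K_t^\perp(l)^2}{p_l}.
\end{align*}
The number $V=\mE_{\KF}/q$ solves $V^2-V=T_c^2$. This implies $x^2+T_c^2(x-y)^2\ge Vx^2-Vy^2$ for all real $x$ and $y$. Since $r_0=1$ and $r_t\to0$, the first sum is at least $V$. Therefore
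\begin{align}
\sum_{t,l}K_t^\perp(l)^2/p_l\le\epsilon V/T_c^2\le2\epsilon/T_c .
\end{align}
The Jensen argument behind \eqref{E:lazy} gives the same bound for the corresponding components of $\bar K_t$. Since $\E_kL=\sum_{t<n}\bar K_t(k,\cdot)$, the Cauchy--Schwarz inequality and \eqref{E:L2} yield
\begin{align*}
\sum_lp_l\Big(\frac{\E_kL_l}{p_l}-(1-\bar r_n)\Big)^2\le\frac{2\epsilon n}{T_c}\le C\epsilon,\qquad
\sum_lp_l\frac{\E_kL_l^2}{p_l^2}\le\frac{hn\mE}{qT_c^2}\le Ch .
\end{align*}
Recall that $1-\bar r_n\ge7/8$. By Markov's inequality, there are a universal constant $C_2$ and a set $S_k$ with $p(S_k)\ge1-C_2\epsilon/2$ such that, for $l\in S_k$,
\begin{align}
\E_kL_l\ge p_l/2,\qquad\E_kL_l^2\le Chp_l^2/\epsilon .
\label{E:Sk}
\end{align}
For consensus and CTA, $L_l>0$ implies $\tau_l<n$. The second-moment inequality therefore gives, for the chain $\bar P$,
\begin{align}
\Pr_k(\tau_l<n)\ge c\epsilon/h\qquad\text{for }l\in S_k .
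\label{E:hit}
\end{align}

\subsection{Necessity: one set for all starting points}

Let $\mV_l=\{k:l\in S_k\}$ and $S=\{l:p(\mV_l)\ge1/2\}$. Double counting gives $p(S)\ge1-C_2\epsilon$. Fix $l\in S$ and any start $x$. Since $p(S_x)\ge3/4$, we have $p(\mV_l\cap S_x)\ge1/4$, and \eqref{E:Sk} gives
\begin{align*}
\E_x\sum_{k\in\mV_l}L_k\ge1/8 .
\end{align*}
Apply \eqref{E:tail} at the first entrance into $\mV_l$. It shows that the left-hand side is at most the probability of entering $\mV_l$ before time $n$. Together with \eqref{E:hit}, this gives $\Pr_x(\tau_l<2n)\ge c\epsilon/h$ for every $x$. Hence $\E_x\tau_l\le Cnh/\epsilon$, and
\begin{align*}
H_{C_2\epsilon}\le H(S)\le C\,T_c\ln(2T_c)/\epsilon ,
\end{align*}
which is part (b).

\end{document}
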